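# How well must the propensity score be learned? Sharp necessary conditions for root-n ATE estimation without an outcome model, over convex and noise-stable classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average treatment effect (ATE) can be estimable at the $\sqrt n$ rate even when no nuisance function can be estimated consistently. For augmented inverse propensity weighting with proportionally many covariates, this rests on a correct outcome model. We ask how well the propensity score must be learnable when the outcome regression is unrestricted, and give three answers.

(i) Take any covariate distribution and any convex class of propensity scores that contains a function bounded away from zero. If the ATE of a binary outcome is uniformly $\sqrt n$-estimable, then the minimax mean squared error for the propensity score is $O(\log\log n/\log n)$. This rate cannot be improved when the covariate distribution is known.

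(ii) For such classes, weighting estimators and square-integrable outcomes, we find the exact trade-off. A propensity mean squared error of $(\log n)^{-a}$, $0\le a\le1$, forces an ATE mean squared error of at least $n^{-a-o(1)}$. With a known covariate distribution, some convex class attains this exponent.

(iii) Without convexity, suppose that the covariates are Gaussian, overlap is strict and the class is noise-stable, for instance uniformly Lipschitz. Then $\sqrt n$-estimation forces the propensity score to be consistently learnable from $(1+\delta)n$ observations, for every $\delta>0$. No rate is forced.

If both convexity and stability are dropped, consistent learning is not necessary.

## 1. Introduction

Doubly robust estimators promise valid inference on a causal effect if either the outcome or the treatment assignment is modeled correctly. Their usual justification needs nuisance estimates that converge at polynomial rates [5]. Such rates are out of reach with many confounders and no sparsity. It is therefore important to know how much learning is actually necessary.

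Formally, we observe $n$ i.i.d. copies of $(y,A,x)$, where $y$ is an outcome, $A\in\{0,1\}$ a treatment and $x$ the confounders. The propensity score (PS) is $\pi(x)=\mathbb P(A=1\mid x)$, and the outcome regression (OR) is $m_a(x)=\mathbb E[y\mid x,A=a]$. Under the standard identification conditions, the ATE is $\Delta=\mathbb E[m_1(x)-m_0(x)]$.

Jiang, Mukherjee, Sen and Sur [11] proved a central limit theorem for cross-fit augmented inverse propensity weighting (AIPW) when the number of covariates is proportional to $n$. Their PS is logistic, their OR is linear, and neither can be estimated consistently. They asked what happens in this regime with more flexible nuisance learners.

Their estimator is correctly centered because least squares is unbiased. It thus uses the outcome half of double robustness, and simulations in [3] show a persistent bias once the outcome model is wrong. This paper concerns the other half. Can *any* estimator reach the $\sqrt n$ rate from a propensity model alone, when that model cannot be learned?

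We show that the answer is no for two broad families of propensity models. For each family, we determine the weakest learning rate compatible with $\sqrt n$-estimation.

### 1.1. Our contributions

1. We bound the minimax ATE error from below in terms of the minimax PS error alone (Theorem 3.1). The bound holds for every covariate law and every convex class containing one function bounded away from zero. It shows that $\sqrt n$-estimation requires a PS mean squared error of order at most $\log\log n/\log n$. Theorem 3.4 shows that this rate is best possible.

2. For the same classes and for weighting estimators, we find the exact exponent above this threshold (Theorems 3.3 and 3.4). In particular, if the PS cannot be learned consistently, no weighting estimator attains any polynomial rate over square-integrable outcomes.

3. We treat non-convex classes that are noise-stable under Gaussian covariates and have strict overlap (Theorem 3.6). These include uniformly Lipschitz neural networks and trees of bounded depth. Here consistent learnability from $(1+\delta)n$ observations is necessary, and no rate is.

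4. The lower bounds for convex classes use no description of the class. They turn an arbitrary hard prior for learning into a hard prior for the ATE, which may be useful for other nonlinear functionals.

One question remains open. Above the threshold, our polynomial lower bound for *arbitrary* estimators does not match the upper bound.

**Organization:** Section 2 gives the setting and reviews earlier work. Section 3 states the results, Section 4 outlines the proofs, and Section 5 lists open questions. Complete proofs are in the appendices.

### 1.2. Notation

We write $\mu$ for the covariate law, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$ or of the Hilbert space at hand. The Kullback–Leibler divergence is $\mathrm{KL}$. A *sign* is a random variable with values in $\{-1,1\}$. Outside Appendix D, $c$ and $C$ are positive absolute constants that may change from line to line. We set
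$$L_n=\min\{L\in\mathbb N:L^L\ge n\}=(1+o(1))\frac{\log n}{\log\log n}.$$

## 2. Setup

Let $(\mathcal X,\mu)$ be a probability space and $\mathcal P$ a class of measurable functions $\pi:\mathcal X\to(0,1)$. Both may depend on $n$. We observe i.i.d. triples with $x_i\sim\mu$ and $A_i\mid x_i\sim\mathrm{Ber}(\pi(x_i))$, for an unknown $\pi\in\mathcal P$. The statistician knows $\mu$ and $\mathcal P$, which only strengthens our lower bounds.

We compare three minimax errors.

(i) The *learning error* from $m$ pairs $(x_i,A_i)$ is given by
$$\varepsilon(\mathcal P,m)^2=\inf_{\hat\pi}\sup_{\pi\in\mathcal P}\mathbb E\|\hat\pi-\pi\|^2,\qquad \varepsilon_n=\varepsilon(\mathcal P,n).$$

(ii) The *ATE error* is given by $r_n^2=\inf_{\hat\Delta}\sup\mathbb E(\hat\Delta-\Delta)^2$. The infimum is over all estimators. The supremum is over $\pi\in\mathcal P$ and all conditional laws of $y\in\{-1,1\}$ given $(x,A)$.

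(iii) A *weighting estimator* has the form $\hat\Delta=n^{-1}\sum_iW_iy_i$, where each $W_i$ is any function of $(x_j,A_j)_{j\le n}$. The *weighting error* $w_n$ is defined like $r_n$, with two changes. The infimum is over weighting estimators, and the supremum is over real outcomes with $\int\mathbb E[y^2\mid x,A=a]\,d\mu\le1$ for $a=0,1$.

Clearly $r_n\le w_n$. Weighting estimators include inverse propensity weighting, balancing weights, matching, and the AIPW estimator of [11].

**Definition 2.1.** The class $\mathcal P$ is *$c_0$-convex* if it is convex and contains a function $\pi_0\ge c_0>0$.

Examples are Hölder, Sobolev and kernel balls, additive and monotone models, and convex hulls of arbitrary dictionaries, each intersected with $\{c_0\le\pi\le1-c_0\}$. Throughout, $c_0$ is fixed.

### 2.1. Background

**Root-n estimation without consistency.** With a linear outcome model, $\sqrt n$-estimation in proportional dimension was established in [11, 27]. Debiasing and moment methods that also allow more covariates than observations appear in [3, 4]. These works specify an outcome model. Results for unrestricted outcomes, such as [24, 25], use logistic propensity models that are learnable at polynomial rates.

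**Lower bounds.** Robins and Ritov [20] showed that nothing is possible when both nuisances are unrestricted. Minimax bounds are known for particular classes, including Hölder balls [21] and discrete covariates [28]. Structure-agnostic bounds [1, 9, 12] describe the *hardest* model compatible with given nuisance errors. Our bounds hold for *every* class in a family, so they describe the easiest one.

**Necessity of learning.** The closest earlier result is due to Klaassen [14]. Under regularity conditions, an asymptotically linear estimator yields a consistent estimator of its influence function. However, $\sqrt n$-consistent estimators in high dimensions need not be asymptotically linear. Theorem 3.4(ii) shows that $\sqrt n$-consistency alone does not imply learnability.

## 3. Main Results

Our first result converts any obstruction to learning the PS into an obstruction to estimating the ATE.

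**Theorem 3.1.** *There are absolute constants $c,n_0>0$, and a constant $c_1>0$ depending only on $c_0$, such that the following holds. If $\mathcal P$ is $c_0$-convex and $n\ge n_0$, then for every integer $4\le L\le\log n$,*
$$r_n\ \ge\ c_1\,\varepsilon_n^3\,\min\Big\{n^{-1/2}\big(c\,\varepsilon_n\sqrt L\big)^L,\ n^{-1/4}\big(c\,\varepsilon_n^2\big)^L\Big\}.$$

Choosing $L$ gives the main conclusion of the paper.

**Corollary 3.2.** *Consider any sequence of covariate laws and $c_0$-convex classes.*

*(i) Suppose $r_n=O(n^{-1/2})$, or only $r_n\le n^{-1/2}(\log n)^{O(1)}$. Then for an absolute constant $C$ and all large $n$,*
$$\varepsilon_n^2\le C\,\frac{\log\log n}{\log n}.$$

*(ii) If $\varepsilon_n^2\ge(\log n)^{-a-o(1)}$ with $0\le a<1$, then $r_n\ge n^{-\frac{1+3a}{4(1+a)}-o(1)}$. In particular, if $\liminf\varepsilon_n>0$, then $r_n\ge n^{-1/4-o(1)}$.*

For weighting estimators the bound is stronger.

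**Theorem 3.3.** *If $\mathcal P$ is $c_0$-convex and $n\ge n_0$, then $w_n\ge c_0\,\varepsilon_n^2\,(c\,\varepsilon_n)^{L_n}$.*

We turn to sharpness. Let $\mu$ be non-atomic and let $n^{-1/2}\le\varepsilon\le1/4$. Split $\mathcal X$ into $k=\lceil n\varepsilon^2\rceil$ cells of equal measure.

**Theorem 3.4.** *Let $n\ge n_0$.*

*(i) Let $\mathcal P$ be the convex class of functions that are constant on cells and take values in $[\frac12-\varepsilon,\frac12+\varepsilon]$. Then*
$$c\varepsilon\le\varepsilon_n\le\varepsilon,\qquad r_n\le w_n\le Cn^{-1/2}+(C\varepsilon)^{L_n}.$$

*(ii) For the non-convex subclass with values in $\{\frac12-\varepsilon,\frac12+\varepsilon\}$, we have $\varepsilon_n\ge c\varepsilon$ and $w_n\le Cn^{-1/2}$.*

Take $\varepsilon$ in part (i) to be a small multiple of $L_n^{-1/2}$. Then $\varepsilon_n^2$ has order $\log\log n/\log n$ and $r_n=O(n^{-1/2})$, so Corollary 3.2(i) is sharp. The condition in that corollary is necessary for every class; it is not sufficient for every class.

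Theorems 3.3 and 3.4(i) also match. Among $c_0$-convex classes with $c_0\le1/2$ and $\varepsilon_n^2=(\log n)^{-a+o(1)}$, where $0\le a\le1$, the smallest possible weighting error satisfies
$$w_n^2=n^{-a+o(1)}.$$

Part (ii), with $\varepsilon=1/4$, shows that convexity cannot simply be dropped. That class is very rough, however. Our last result replaces convexity by a dimension-free notion of smoothness.

**Definition 3.5.** Let $\mu=\mathcal N(0,I_p)$, with $p=p(n)$ arbitrary. Let $\pi^{\le d}$ be the projection of $\pi$ onto polynomials of degree at most $d$. The classes $\mathcal P_n$ are *noise-stable* if
$$\lim_{d\to\infty}\ \sup_n\ \sup_{\pi\in\mathcal P_n}\|\pi-\pi^{\le d}\|=0.$$

This holds for uniformly Lipschitz classes, because $\|\pi-\pi^{\le d}\|^2\le\mathbb E|\nabla\pi|^2/(d+1)$. It also holds for functions of a bounded number of half-spaces.

**Theorem 3.6.** *Let the classes $\mathcal P_n$ be noise-stable, with $c_0\le\pi\le1-c_0$ for all their members. Suppose $r_n=O(n^{-1/2})$ along a sequence of sample sizes. Then, along that sequence,*
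$$\varepsilon\big(\mathcal P_n,\lceil(1+\delta)n\rceil\big)\to0\qquad\text{for every }\delta>0.$$

No rate can be added to this conclusion. The classes of Theorem 3.4(ii) are noise-stable whenever $\varepsilon\to0$, however slowly.

As an example, take the logistic scores $\sigma(x^\top\beta)$ with $\|\beta\|\le1$ and $p/n\to\kappa>0$, and clip them to $[c_0,1-c_0]$, where $c_0<1/2$. This class is uniformly Lipschitz. Fano's inequality on a small sphere of vectors $\beta$ shows that it is not learnable from $O(n)$ observations. Hence $\sqrt n\,r_n\to\infty$, however small $\kappa$ and $c_0$ are.

## 4. Proof Outline

The data give direct access to $u=\pi m_1$, while the ATE involves $\int u/\pi\,d\mu$. We therefore look for a prior on $(\pi,u)$ under which $u$ is hard to predict but correlated with $1/\pi$.

**A flat part of the learning curve.** Start with any prior that makes a function $f\in\mathcal P$ hard to learn. After a suitable pilot sample, a further $n/L$ observations explain only a small part of the residual $f-\hat f$. The averaging argument behind this step resembles the pinning lemma of [16].

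**Averaging and multiplying.** Draw $L$ independent functions $f_l$. By convexity, their average is a valid PS. Let $u$ be the product of their residuals. The $L$th derivative of $1/\pi$ has size $L!$, which makes the correlation of $u$ with $1/\pi$ comparatively large.

An observation from an average is an observation from a randomly chosen $f_l$. If the choices are revealed, the posterior factorizes, and the predictable part of $u$ is a product of $L$ small terms. The ratio of the correlation to the predictable part is about $(c\varepsilon_n\sqrt L)^L$. This construction plays the role that moment matching plays in discrete models [26, 28].

**Gaussian features and entire functions.** Averaging is not available in a non-convex class. We show instead that, for a noise-stable class, $\pi(x)$ is asymptotically a function of Gaussian features, and that the data act as a noisy Gaussian measurement of those features. This step adapts ideas on polynomial decompositions [6, 10, 13] and overlap concentration [2, 7].

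A $\sqrt n$-consistent estimator then yields unbiased estimators of both the odds and the inverse odds. Only entire functions of a Gaussian mean can be estimated without bias (see [23]). The odds are therefore entire, free of zeros and of order at most two. So the log-odds are quadratic in the unlearned directions, and strict overlap forces them to be constant.

## 5. Discussions and Open Questions

(i) *Arbitrary estimators above the threshold.* For an unlearnable convex class, we prove $r_n\ge n^{-1/4-o(1)}$ and $w_n\ge n^{-o(1)}$. We do not know whether nonlinear use of the outcomes can ever give a polynomial rate. Our proof stops at $n^{-1/4}$, where pairs of outcomes can begin to detect the perturbation.

(ii) *Unknown covariate law.* Our lower bounds still apply when $\mu$ is unknown, but the estimators of Theorem 3.4 use $\mu$. A faster learning rate may be necessary in that case.

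(iii) *Unbounded log-odds.* Without strict overlap, the last step in the proof of Theorem 3.6 leaves room for linear and quadratic log-odds. The unclipped logistic model of [11] is of this kind, and we make no claim about it.

(iv) *Restricted outcomes.* Under a linear outcome model with sufficiently few covariates, least squares needs no PS at all. It would be useful to know how rich the outcome class must be for our bounds to hold.

## Appendix A. Two general lemmas

**Lemma A.1.** *The quantity $\varepsilon(\mathcal P,m)^2$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal P$.*

*Proof.* View a $[0,1]$-valued learner as a function of the test point and the data. Such learners form a weakly compact convex subset of $L^2(\mu^{\otimes(m+1)}\otimes\text{counting measure})$. Each risk is convex and norm-continuous, hence weakly lower semicontinuous. The minimax theorem [8] allows infimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set and affine in its other argument. ∎

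**Lemma A.2.** *Let $(\pi,h)$ be random, with $\pi\in\mathcal P$ and $h:\mathcal X\to[-1,1]$. Put $\Gamma=\int h\,d\mu$. Let $Q_t$ be the marginal law of the data when outcomes are signs with $m_1=th$ and $m_0=0$. Then for $0<t\le1$ and $\tau>0$,*
$$\mathbb P(|\Gamma|\ge\tau)\le\frac{12\,r_n^2}{t^2\tau^2}+2\min\{\mathrm{KL}(Q_t\|Q_0),1\}.$$

*Proof.* Let $\hat\Delta$ have worst-case mean squared error $r^2$, and let $E=\{|\hat\Delta|\ge t\tau/2\}$. The ATE is $t\Gamma$. Markov's inequality gives
$$Q_0(E)\le\frac{4r^2}{t^2\tau^2},\qquad\mathbb P(|\Gamma|\ge\tau)\le Q_t(E)+\frac{4r^2}{t^2\tau^2}.$$
Moreover,
$$Q_t(E)\le2Q_0(E)+2\int(\sqrt{dQ_t}-\sqrt{dQ_0})^2\le2Q_0(E)+2\,\mathrm{KL}(Q_t\|Q_0).$$
Combine these bounds and let $r\downarrow r_n$. The claim is trivial if the divergence exceeds one. ∎

## Appendix B. Proofs of Theorem 3.1, Corollary 3.2 and Theorem 3.3

Throughout, $n$ is large and $4\le L\le\log n$. We may assume $\varepsilon_n>0$. Put
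$$\varepsilon=\varepsilon_n/2\le1/4,\qquad q=\lceil n/L\rceil,\qquad N=\lceil\sqrt n\rceil.$$

For a prior on $f\in\mathcal P$, let $\hat f_m$ be the posterior mean of $f$ given $m$ pairs generated from $f$. Let $R(m)=\mathbb E\|f-\hat f_m\|^2\le1/4$. By Lemma A.1, we can fix a finitely supported prior with $R(n)\ge\varepsilon^2$.

### B.1. The prior

**Lemma B.1.** *There are an integer $m\le n/2$ and a set $G$ with $\mu(G)\ge2\varepsilon^2$ such that the functions*
$$a(x)=\mathbb E\big(f(x)-\hat f_m(x)\big)^2,\qquad b(x)=\mathbb E\big(\hat f_{m+q}(x)-\hat f_m(x)\big)^2$$
*satisfy $a\ge\varepsilon^2/4$ and $b\le128a^2/(L\varepsilon^2)$ on $G$. In addition,*
$$R(m+q)-R(m+q+N)\le\frac{N}{4n\varepsilon^2}.\tag{B.1}$$

*Proof.* The function $1/R$ is nondecreasing and at most $\varepsilon^{-2}$ on $\{0,\dots,n\}$. Average its increments over $m\in\{0,\dots,\lfloor n/2\rfloor\}$. The increment from $m$ to $m+q$ has average at most $2q/(n\varepsilon^2)$. The increment from $m+q$ to $m+q+N$ has average at most $2N/(n\varepsilon^2)$.

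Choose $m$ for which both increments are at most twice these bounds, and write $R=R(m)$. Then (B.1) holds, and
$$\int b\,d\mu=R-R(m+q)\le\frac{8R^2}{L\varepsilon^2}.$$

Let $G=\{a\ge R/4,\ b\le32aR/(L\varepsilon^2)\}$. The stated inequalities hold on $G$. We have $\int a\,d\mu=R$, and each of the two excluded sets contributes at most $R/4$ to this integral. Hence $\int_Ga\,d\mu\ge R/2$. Since $a\le1/4$, we get $\mu(G)\ge2R\ge2\varepsilon^2$. ∎

Draw $f_1,\dots,f_L$ independently from the prior. For each $f_l$, draw its own pilot sample of size $m$, and let $\bar f_l$ be the resulting posterior mean. The pilots are part of the prior's randomization. Define
$$\varphi=\mathbf 1_G\Big(\frac{\varepsilon^2}{4a}\Big)^L,\qquad u=\varphi\prod_{l=1}^L(\bar f_l-f_l),\qquad\pi=\frac{\pi_0}2+\frac1{2L}\sum_{l=1}^Lf_l,\qquad h=\frac{c_0u}{2\pi}.$$
Then $\pi\in\mathcal P$ by convexity, $\pi\ge c_0/2$, and $|h|\le|u|\le1$. Lemma B.1 gives the pointwise bounds
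$$\varphi^2b^L\le(8\varepsilon^2/L)^L,\qquad\varphi^2a^j\le(\varepsilon^2/4)^j\quad(0\le j\le2L).\tag{B.2}$$

**Lemma B.2.** *We have $\mathbb E\int h\,d\mu\ge\gamma:=c_0\varepsilon^2(\varepsilon^2/22)^L$.*

*Proof.* Let $V,V'$ be i.i.d. in $[0,1]$ and let $\lambda\ge0$. Then
$$-\mathrm{Cov}(V,e^{-\lambda V})=\tfrac12\mathbb E\big[(V-V')(e^{-\lambda V'}-e^{-\lambda V})\big]\ge\lambda e^{-\lambda}\mathrm{Var}(V).$$
Apply this to $f_l(x)$, conditionally on its pilot. It gives
$$\mathbb E\big[(\bar f_l-f_l)(x)\,e^{-\lambda f_l(x)}\big]\ge\lambda e^{-\lambda}a(x).$$
Now use $1/\pi=\int_0^\infty e^{-s\pi}ds$, independence over $l$, and $\pi_0\le1$:
$$\mathbb E\frac{u(x)}{\pi(x)}\ge\varphi(x)a(x)^L\int_0^\infty\Big(\frac s{2L}\Big)^Le^{-s}ds=\mathbf 1_G(x)\Big(\frac{\varepsilon^2}4\Big)^L\frac{L!}{(2L)^L}.$$
The claim follows from $L!\ge(L/e)^L$, $8e<22$ and $\mu(G)\ge2\varepsilon^2$. ∎

### B.2. The information in the data

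Given $(\pi,h)$, an observation with $m_1=th$ and $m_0=0$ can be generated by drawing $x\sim\mu$ and an independent label, as follows.

| Label | Probability | Treatment | Outcome |
|---|---|---|---|
| $l\in\{1,\dots,L\}$ | $1/(2L)$ each | $\mathrm{Ber}(f_l(x))$ | uniform sign |
| $\ast$ | $c_0/2$ | $1$ | sign with mean $tu(x)$ |
| $\circ$ | $(1-c_0)/2$ | $\mathrm{Ber}\big(\frac{\pi_0(x)-c_0}{1-c_0}\big)$ | uniform sign |

Indeed, this gives $\mathbb P(A=1\mid x)=\pi(x)$ and $\mathbb E[Ay\mid x]=\pi(x)\,th(x)$.

Call the labels *balanced* if each $l$ occurs at most $q$ times. By the Chernoff bound, this fails with probability at most $Le^{-n/(6L)}\le1/n$.

**Lemma B.3.** *Let $\alpha=(16\varepsilon^2/L)^L+n^{-1/2}$. Then for $0<t\le1$,*
$$\min\{\mathrm{KL}(Q_t\|Q_0),1\}\le6nt^2\alpha.$$

*Proof.* The bound is trivial if $nt^2>N/6$, so assume $nt^2\le N/6$.

Reveal the labels and the pilots. Given any labels, the divergence is at most $nt^2$, so unbalanced labels contribute at most $t^2$. For balanced labels, add observations until each $l$ has $q$ of them and $\ast$ has $n$. These steps can only increase the divergence.

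Let $\mathcal D$ consist of the pilots and the $L$ blocks of size $q$. Its law does not depend on $t$. It remains to bound the expected divergence of the $n$ starred outcomes from uniform signs, given $\mathcal D$ and their covariates.

*Step 1: replacing noise by erasures.* At each starred point $x_i$, draw independent $B_{il}\sim\mathrm{Ber}(f_l(x_i))$. Then draw a sign $y_i^\circ$ with mean $\varphi(x_i)\prod_l(\bar f_l(x_i)-B_{il})$. Multiplying $y_i^\circ$ by an independent sign with mean $t$ produces $y_i$.

Let $I$ contain each index independently with probability $t^2$. We use the following inequality from [18, 22], valid for any law of $y^\circ$:
$$\mathrm{KL}(y\,\|\,\text{uniform})\le\mathbb E_I\,\mathrm{KL}(y_I^\circ\,\|\,\text{uniform}).$$

Here is the proof. A sign with mean $v$ has divergence
$$\psi(v)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)}\le v^2$$
from a uniform sign, and $\psi(tv)\le t^2\psi(v)$. Replace the coordinates $y_i$ one at a time by the observation that shows $y_i^\circ$ if $i\in I$ and nothing otherwise. Change the product reference law in the same way. By the chain rule, each replacement changes a term $\mathbb E\psi(tv)$ into $t^2\mathbb E\psi(v)$, where $v$ is the mean of $y_i^\circ$ given the other coordinates. So the divergence never decreases.

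*Step 2: the chain rule.* Put
$$J_j=\mathbb E\big\|\mathbb E[u\mid\mathcal D,(x_i,B_{i1},\dots,B_{iL})_{i\le j}]\big\|^2.$$
This sequence is nondecreasing and at most one. By the chain rule, $\psi(v)\le v^2$ and Jensen's inequality, the expected divergence for balanced labels is at most
$$\mathbb E\sum_{j=0}^{|I|-1}J_j\le nt^2J_N+\mathbb E\big[|I|\mathbf 1\{|I|>N\}\big]\le nt^2(J_N+2^{-N}).$$
The last step uses $\mathbb P(\mathrm{Bin}(n-1,t^2)\ge N)\le(ent^2/N)^N\le2^{-N}$.

*Step 3: factorization.* Let $X=(x_1,\dots,x_N)$ be the first $N$ starred covariates. Given $X$, the functions $f_l$, together with their pilots, blocks and responses $B_{il}$, are i.i.d. over $l$. Let $\tilde f_1$ be the posterior mean of $f_1$ given all of its data, and write
$$\mathbb E\big[(\tilde f_1(x)-\bar f_1(x))^2\mid X\big]=b(x)+g(x,X).$$
Martingale orthogonality gives $0\le g\le a$ and $\mathbb E\int g\,d\mu=R(m+q)-R(m+q+N)$. By (B.1) and (B.2),
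$$J_N=\mathbb E\int\varphi^2(b+g)^Ld\mu\le2^L\,\mathbb E\int\varphi^2\big(b^L+a^{L-1}g\big)d\mu\le\Big(\frac{16\varepsilon^2}L\Big)^L+\frac N{4n}\le\alpha.$$
Altogether, $\mathrm{KL}(Q_t\|Q_0)\le nt^2(\alpha+2^{-N}+n^{-1})\le3nt^2\alpha$. ∎

### B.3. Proof of Theorem 3.1

Lemmas A.2 and B.3 give
$$\mathbb P(|\Gamma|\ge\tau)\le\frac{12r_n^2}{t^2\tau^2}+12n\alpha t^2\qquad(0<t\le1).$$
With Lemma B.2, this implies $r_n>0$. Choosing $t^2=r_n/(\tau\sqrt{n\alpha})$ yields
$$\mathbb P(|\Gamma|\ge\tau)\le24\,r_n\sqrt{n\alpha}/\tau.$$
If this choice exceeds one, the last bound holds trivially, because $n\alpha\ge1$.

Integrate over $\tau\in[\gamma/2,1]$ and use Lemma B.2:
$$\gamma\le\mathbb E|\Gamma|\le\gamma/2+24\,r_n\sqrt{n\alpha}\,\log(2/\gamma).$$
The factor $\log(2/\gamma)$ is at most $L/\varepsilon$ times a constant depending on $c_0$. Also, $\sqrt\alpha\le2\max\{(4\varepsilon/\sqrt L)^L,n^{-1/4}\}$. Therefore
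$$r_n\ge c_1\frac{\varepsilon^3}L\min\Big\{n^{-1/2}\Big(\frac{\varepsilon\sqrt L}{88}\Big)^L,\ n^{-1/4}\Big(\frac{\varepsilon^2}{22}\Big)^L\Big\}.$$
Since $\varepsilon=\varepsilon_n/2$ and $L\le2^L$, the theorem follows. ∎

### B.4. Proof of Corollary 3.2

For (i), take $L=\lfloor\log n/(8\log\log n)\rfloor$. Suppose $\varepsilon_n^2>C\log\log n/\log n$, with $C$ and $n$ large. Then $c\varepsilon_n\sqrt L\ge e$ and $c\varepsilon_n^2\ge1/\log n$. Hence
$$r_n\ge c_1(\log n)^{-3/2}\min\{n^{-1/2}e^L,\ n^{-3/8}\}.$$
For large $n$, this exceeds $n^{-1/2}$ times any fixed power of $\log n$.

For (ii), take $L=\lfloor\log n/(2(1+a)\log\log n)\rfloor$. Both terms in the minimum are then at least $n^{-(1+3a)/(4(1+a))-o(1)}$. ∎

### B.5. Proof of Theorem 3.3

Use the same prior with $L=L_n$. Consider a weighting estimator with worst-case mean squared error $w^2<\infty$. Let $V_i(x)$ be the weight of unit $i$ when $(x_i,A_i)=(x,1)$. It is a function of the other $n-1$ pairs.

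Taking the outcomes to be uniform signs gives
$$w^2\ge\frac1{n^2}\sum_i\mathbb E[A_iW_i^2]\ge\frac{c_0}{2n^2}\sum_i\mathbb E\|V_i\|^2.$$

Next take $y=Ah(x)$. By linearity in $y$, the bias given $(\pi,h)$ is at most $w\|h\|$. By (B.2),
$$\mathbb E\|h\|\le\Big(\int\varphi^2a^Ld\mu\Big)^{1/2}\le(\varepsilon/2)^L.$$
Averaging over the prior and using Lemma B.2, we get
$$\gamma\le w(\varepsilon/2)^L+\frac{c_0}{2n}\sum_i\mathbb E\langle V_i,u\rangle.$$

In the $i$th term, replace $u$ by its conditional mean $\hat u_i$ given the pilots, the other pairs and their labels. The posterior factorizes over $l$. Separating balanced from unbalanced labels, and using (B.2) and $L^L\ge n$,
$$\mathbb E\|\hat u_i\|^2\le\int\varphi^2b^Ld\mu+\frac1n\int\varphi^2a^Ld\mu\le\frac{2(8\varepsilon^2)^L}n.$$
The Cauchy–Schwarz inequality now gives $\gamma\le2w(3\varepsilon)^L$. Thus $w\ge\frac12c_0\varepsilon^2(\varepsilon/66)^L$, which proves the theorem. ∎

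## Appendix C. Proof of Theorem 3.4

**Learning error.** The constant estimate $1/2$ gives $\varepsilon_n\le\varepsilon$. Changing one cell from $\frac12-\varepsilon$ to $\frac12+\varepsilon$ changes the law of the data by a divergence of at most $Cn\varepsilon^2/k\le C$. So every test of the value in a cell has average error probability at least $c$. Summing over cells, as in Assouad's lemma, gives $\varepsilon_n\ge c\varepsilon$ for both classes.

By symmetry between the arms, it suffices to estimate $\int m_1d\mu$. Put $K(x,x')=k\,\mathbf 1\{x,x'\text{ lie in the same cell}\}$.

**Part (i).** We use a higher-order estimator in the spirit of [19]. Let $L=L_n$ and $v=1-2\pi$, so that $|v|\le2\varepsilon$. Let $U_d$ be the average of the kernel
$$A_1y_1\prod_{j=2}^dK(x_1,x_j)(1-2A_j)$$
over all ordered $d$-tuples of distinct observations. Its mean is $\int\pi m_1v^{d-1}d\mu$.

The weighting estimator $2\sum_{d=1}^LU_d$ therefore has mean $\int m_1(1-v^L)d\mu$. Its bias is at most $(2\varepsilon)^L$.

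Condition the kernel on $i\ge1$ of its arguments. The second moment of the conditional expectation is at most

- $k^{i-1}(2\varepsilon)^{2(d-i)}$ if the first argument is among them;
- $k^{i-1}(2\varepsilon)^{2(d-1-i)}$ otherwise.

Two random $d$-subsets share exactly $i$ indices with probability at most $\binom di^2i!\,(2/n)^i$. Since $k\le n(2\varepsilon)^2$, Hoeffding's variance formula gives
$$\mathrm{Var}(U_d)\le n^{-1}8^d\,d!\,(2\varepsilon)^{2j},\qquad j=\max\{d-2,0\}.$$
Hence the standard deviation of $U_d$ is at most $Cn^{-1/2}(C\varepsilon\sqrt L)^j$.

Summing over $d\le L$ bounds the standard deviation of the estimator by $Cn^{-1/2}\max\{1,(C\varepsilon\sqrt L)^L\}$. Finally, $(L-1)^{L-1}<n$ implies $L^L\le eLn$. This proves (i).

**Part (ii).** Here $\pi(1-\pi)=\frac14-\varepsilon^2$. The U-statistic with kernel
$$\frac{A_1y_1K(x_1,x_2)(1-A_2)}{\frac14-\varepsilon^2}$$
is therefore unbiased. Its variance is at most $C(n^{-1}+kn^{-2})\le C/n$. ∎

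## Appendix D. Proof of Theorem 3.6

Suppose the conclusion fails for some $\delta>0$, and put $n'=\lceil(1+\delta)n\rceil$. By Lemma A.1, along a subsequence there are finitely supported priors whose Bayes risks from $n'$ observations stay bounded away from zero. Draw $\pi$ from these priors.

We pass to further subsequences freely. Constants may now depend on $c_0$, $\delta$ and the bound on $\sqrt n\,r_n$.

### D.1. Gaussian features

Let $\mathcal H_d\subset L^2(\mu)$ be the span of the Hermite polynomials of total degree $d$, and let $\mathsf P_d$ be the projection onto it. A *$d$-chaos* is a family of elements of $\mathcal H_d$, indexed by $n$ and $\pi$, with uniformly bounded norms. For $F\in\mathcal H_d$ with $d\ge2$, put
$$\rho(F)=\sup\{\langle F,UV\rangle:\ U\in\mathcal H_j,\ V\in\mathcal H_{d-j},\ 0<j<d,\ \|U\|,\|V\|\le1\}.$$
Call a $d$-chaos *prime* if $d\le1$ or $\mathbb E\rho(F)\to0$.

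We use two facts from [17].

- **Hypercontractivity.** If $U\in\mathcal H_j$ and $V\in\mathcal H_{d-j}$, then $\|UV\|^2\le C_d\|U\|^2\|V\|^2$.
- **Multivariate fourth moment theorem** (Theorems 5.2.7 and 6.2.3). Consider a sequence of vectors whose coordinates lie in chaoses of fixed positive degrees. Suppose the covariance matrices converge and all nontrivial self-contractions of each coordinate tend to zero. Then the vectors converge to a centered Gaussian vector.

Each such contraction of $F$ has norm at most $C_d\,\rho(F)\|F\|$. This holds because, up to constants, $\rho(F)$ is the largest operator norm of the coefficient tensor of $F$ viewed as a matrix.

**Lemma D.1.** *Along a subsequence, there are countably many primes with the following property. For each $\eta>0$, some fixed polynomial $\Phi_\eta$ in finitely many of them satisfies*
$$\limsup_n\,\mathbb P\big(|\pi(x)-\Phi_\eta(x)|>\eta\big)\le\eta,$$
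*where $x\sim\mu$ is independent of $\pi$.*

*Proof.* Call a family *generated* if it has this property. Sums and products of generated families are generated. By a diagonal argument, so is any family that generated families approximate arbitrarily well in mean square as $n\to\infty$.

By noise stability, it suffices to show that each $d$-chaos $F$ is generated along some subsequence of any given subsequence. We induct on $d$. The case $d\le1$ is trivial.

For $d\ge2$, let $\mathcal W_l$ be the compact set of sums
$$\sum_{j=1}^{d-1}\sum_{i=1}^l\mathsf P_d(U_{ji}V_{ji}),\qquad U_{ji}\in\mathcal H_j,\quad V_{ji}\in\mathcal H_{d-j},\quad\|U_{ji}\|,\|V_{ji}\|\le l.$$
For each $\pi$, let $F_l$ be a point of $\mathcal W_l$ nearest to $F$. Since $\mathsf P_d(UV)=UV-\sum_{i<d}\mathsf P_i(UV)$, each $F_l$ is generated, by the induction hypothesis.

Along a subsequence, $\mathbb E\|F-F_l\|^2\to D_l$ for every $l$, and $D_l\downarrow D_\infty$. Let $l_n\to\infty$ so slowly that this convergence is uniform over $l\le2l_n$. Put $F'=F-F_{l_n}$, so that $\|F'\|\le\|F\|$.

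Adding one more term to $F_{l_n}$ can lower the squared distance to $F$ by $\rho(F')^2/C_d$. Hence $\mathbb E\rho(F')^2\to0$, and $F'$ is prime.

For fixed $l$, the midpoint of $F_l$ and $F_{l_n}$ eventually lies in $\mathcal W_{2l_n}$. The parallelogram law then gives
$$\limsup_n\mathbb E\|F-F'-F_l\|^2=\limsup_n\mathbb E\|F_{l_n}-F_l\|^2\le2(D_l-D_\infty).$$
The right side tends to zero as $l\to\infty$, so $F$ is generated. ∎

Scale the primes to have norm at most one. List those of positive degree as $\xi=(\xi_k)_{k\ge1}$, and those of degree zero as $s=(s_k)_{k\ge1}$. Include all the numbers $\Sigma_{kl}=\langle\xi_k,\xi_l\rangle$ in the list $s$.

### D.2. Side information

Let $F=(2^{-k}s_k,2^{-k}\xi_k)_{k\ge1}$. This is a Hilbert-valued function of $\pi$ with $\|F\|\le1$. For each $n$, its values span a finite-dimensional space.

An observation of $F$ *with strength $\theta$* is $\theta F+B_\theta$, where $B$ is a standard Brownian motion in that space. Let $S$ consist of $\theta$, drawn uniformly from $[0,n^{5/6}]$, and such an observation. Let $M$ be independent and uniform on $\{n,\dots,n'\}$.

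Put $\mathcal D=(M,S,(x_i,A_i)_{i\le M})$. Hats denote conditional means given $\mathcal D$. Define
$$\Omega_{kl}=\langle\hat\xi_k,\hat\xi_l\rangle,\qquad\Omega^\circ=\mathbb E[\Omega\mid\pi,M,S].$$

We use two standard filtering identities [15, Chapters 7 and 8]. Let $H$ be finitely valued and let $X_v=vH+B_v$. Let $\hat H_v$ and $\mathrm{Cov}_v$ be the posterior mean and covariance at time $v$, and let $\tilde B$ be the innovation Brownian motion. Then $d\hat H_v=\mathrm{Cov}_v\,d\tilde B_v$, and
$$\log\mathbb E_{H'}e^{\langle X_\nu,H'\rangle-\nu\|H'\|^2/2}=\frac12\int_0^\nu\|\hat H_v\|^2dv+\int_0^\nu\langle\hat H_v,d\tilde B_v\rangle,\tag{D.1}$$
where $H'$ is an independent copy of $H$.

**Lemma D.2.** *The following hold.*

*(i) $\mathbb E\|\mathrm{Cov}(F\mid\mathcal D)\|_{\mathrm{HS}}^2\le n^{-5/6}$.*

*(ii) $\mathbb E|\Omega_{kl}-\Omega_{kl}^\circ|\to0$ for all $k,l$.*

*(iii) $\liminf\mathbb E\|\pi-\hat\pi\|^2>0$.*

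*Proof.* (i) By the first identity, the derivative of $\mathbb E\|\hat F\|^2$ with respect to the strength is the expected squared Hilbert–Schmidt norm of the posterior covariance. Since $\|\hat F\|\le1$, averaging over $\theta$ proves the claim.

(ii) Let $H=(\xi_k\pm\xi_l)/2$. It is the image of $F$ under a linear map of norm at most $\beta=2^{\max(k,l)}$. Observe $H$ through an independent channel $X$ up to strength $\nu=n^{2/3}$, and put $\hat H_v=\mathbb E[H\mid\mathcal D,X_v]$.

The pair $(S,X_\nu)$ can be simulated from an observation of $F$ with strength $\theta+\beta^2\nu$. Averaging over $\theta$ therefore gives
$$\mathbb E\|\hat H_\nu-\hat H_0\|^2\le\beta^4\nu\,n^{-5/6}\to0.$$
Let $\ell$ be the left side of (D.1), computed under the posterior given $\mathcal D$. Then (D.1) implies $\mathbb E\big|2\ell/\nu-\|\hat H_0\|^2\big|\to0$.

Changing one pair $(x_i,A_i)$ multiplies each posterior weight by a factor in $[c_0^2,c_0^{-2}]$. So it changes $\ell$ by at most $2\log(1/c_0)$. The Efron–Stein inequality gives
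$$\mathrm{Var}(\ell\mid\pi,M,S,X)\le Cn=o(\nu^2).$$
Thus $\|\hat H_0\|^2$ is within $o(1)$, in $L^1$, of its conditional mean given $(\pi,M,S,X)$. We may drop $X$ from this conditioning, because it is independent of the pairs given $(\pi,M,S)$. Polarization proves (ii).

(iii) By Pinsker's inequality and the chain rule for mutual information,
$$\mathbb E\big\|\hat\pi-\mathbb E[\pi\mid M,(x_i,A_i)_{i\le M}]\big\|^2\le\frac{I(S;\pi)}{2\delta n}\le\frac{n^{5/6}}{4\delta n}\to0.$$
The Bayes risk without $S$ is bounded away from zero, because $M\le n'$. ∎

### D.3. The limit model

Define the *type* $T=(s,\Omega^\circ)$, which is a function of $(\pi,M,S)$. Let $\pi^1=\pi,\pi^2,\dots$ be conditionally i.i.d. given $\mathcal D$, with features $\xi^i$ and types $T^i$.

For $i\ne j$,
$$\langle\xi_k^i,\xi_l^j\rangle-\Omega_{kl}=\langle\xi_k^i-\hat\xi_k,\xi_l^j\rangle+\langle\hat\xi_k,\xi_l^j-\hat\xi_l\rangle.$$
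Both terms tend to zero in $L^2$, by Lemma D.2(i). By parts (i) and (ii), $T^i-T^1\to0$ in probability in each coordinate. Along a subsequence, $T$ converges in distribution in its compact range.

The limit model is as follows. Draw the limiting type $T$, and read off from it the limits $\Sigma$ and $\Omega^\circ$. Both $\Omega^\circ$ and $\Sigma-\Omega^\circ$ are positive semidefinite, because $\Omega$ and $\hat\Sigma-\Omega$ are. Given $T$, draw independent Gaussian sequences
$$\omega\sim\mathcal N(0,\Omega^\circ),\qquad\upsilon^i\sim\mathcal N(0,\Sigma-\Omega^\circ),\qquad\text{and set }\ \xi^i=\omega+\upsilon^i.$$

Apply the fourth moment theorem in the variable $x$, conditionally on $\mathcal D$ and the replicas. It shows that the conditional law of the features $\xi^i(x)$ converges to this Gaussian law, jointly with the type.

The polynomials of Lemma D.1 are therefore Cauchy in probability in the limit model. They define a function $\Phi(T,\xi)\in[c_0,1-c_0]$. Approximating $\pi$ by those polynomials, we obtain
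$$\int g\big((T^i,\xi^i(x),\pi^i(x))_{i\le4}\big)\,d\mu(x)\ \xrightarrow{d}\ \mathbb E\big[g\big((T,\xi^i,\Phi(T,\xi^i))_{i\le4}\big)\,\big|\,T\big]\tag{D.2}$$
for every bounded continuous $g$.

From now on, write $\xi=\xi^1$ and $\upsilon=\upsilon^1$ in the limit model. Since $\mathbb E\|\pi-\hat\pi\|^2=\frac12\mathbb E\|\pi^1-\pi^2\|^2$, Lemma D.2(iii) gives
$$\mathbb E\,\mathrm{Var}(\Phi\mid T,\omega)>0.\tag{D.3}$$

### D.4. Unbiased estimation of the inverse propensities

**Lemma D.3.** *For almost every type there are square-integrable functions $W_1(\omega)$ and $W_0(\omega)$ such that, given that type,*
$$\mathbb E[W_1\mid\xi]=\frac1\Phi,\qquad\mathbb E[W_0\mid\xi]=\frac1{1-\Phi}.$$

*Proof.* Fix a bounded continuous $g(T,\xi)$. Put $u(x)=g(T,\xi(x))$ at finite $n$, and $\bar g=\mathbb E[g\mid T,\omega]$ in the limit model. By (D.2),
$$\mathbb E\|\hat u\|^2=\mathbb E\langle u^1,u^2\rangle\to\mathbb E\bar g^2,$$
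$$4\,\mathbb E\|\mathrm{Cov}(u\mid\mathcal D)\|_{\mathrm{HS}}^2=\mathbb E\langle u^1-u^2,u^3-u^4\rangle^2\to0.$$

*Step 1: the divergence.* Fix $K>0$, and take $m_1=Kn^{-1/2}u/\pi$ and $m_0=0$. Reveal $M$, $S$ and $M+1$ pairs $(x_i,A_i)$, of which the first $n$ carry outcomes.

Let $\mathcal D_{-i}$ be this information without the outcomes and without the $i$th pair. It has the same joint law with $\pi$ as $\mathcal D$. Let $\tilde u_i$ and $\tilde\pi_i$ be conditional means given $\mathcal D_{-i}$ and $y_1,\dots,y_{i-1}$.

If $A_i=1$, the conditional mean of $y_i$ is $Kn^{-1/2}\tilde u_i(x_i)/\tilde\pi_i(x_i)$. The chain rule therefore bounds the divergence from the case $m_1=0$ by
$$\frac{K^2}{c_0n}\sum_{i\le n}\mathbb E\|\tilde u_i\|^2.$$

Let $\Lambda$ be the likelihood ratio of $y_1,\dots,y_{i-1}$ against uniform signs, given $(\pi,\mathcal D_{-i})$. Write $\mathbb E_0$ for expectation under uniform signs. Then $\mathbb E_0\Lambda^2\le\exp(K^2\|g\|_\infty^2/c_0^2)$. By Bayes' rule and the Cauchy–Schwarz inequality,
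$$\mathbb E\big\|\tilde u_i-\mathbb E[u\mid\mathcal D_{-i}]\big\|=\mathbb E_0\big\|\mathrm{Cov}(u,\Lambda\mid\mathcal D_{-i},y)\big\|\le\big(\mathbb E\|\mathrm{Cov}(u\mid\mathcal D)\|_{\mathrm{op}}\ \mathbb E_0\Lambda^2\big)^{1/2}.$$
This tends to zero uniformly in $i$. Since $u$ is bounded, the divergence is at most $K^2\mathbb E\bar g^2/c_0+o(1)$.

*Step 2: a bound in the limit model.* Lemma A.2, the assumption $r_n=O(n^{-1/2})$ and (D.2) give
$$\mathbb P\big(|\mathbb E[g/\Phi\mid T]|>\tau\big)\le\frac C{K^2\tau^2}+CK^2\,\mathbb E\bar g^2.$$
Optimizing over $K$ yields
$$\mathbb P\big(|\mathbb E[g/\Phi\mid T]|>\tau\big)\le C\,(\mathbb E\bar g^2)^{1/2}/\tau.\tag{D.4}$$
The constant does not depend on $g$. By density, (D.4) holds for every square-integrable $g(T,\xi)$.

*Step 3: duality.* Let $\mathcal G$ be the countable set of real trigonometric polynomials in $\xi$ with rational coefficients and frequencies. We claim that, for almost every $T$, there is a finite $C(T)$ with
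$$|\mathbb E[g/\Phi\mid T]|\le C(T)\,\mathbb E[\bar g^2\mid T]^{1/2}\qquad\text{for all }g\in\mathcal G.$$

Suppose this fails on a set $E$ of types with $\mathbb P(E)>0$. Given $\eta>0$, choose measurably for $T\in E$ a multiple $g_T$ of an element of $\mathcal G$ with
$$\mathbb E[g_T/\Phi\mid T]=1,\qquad\mathbb E[\bar g_T^2\mid T]\le\eta^2.$$
Keep $g_T$ on a subset of $E$ that has probability at least $\mathbb P(E)/2$ and on which $g_T$ is uniformly bounded. Set it to zero elsewhere. Then (D.4) with $\tau=1/2$ gives $\mathbb P(E)\le4C\eta$, which is false for small $\eta$.

So, for almost every type, $\bar g\mapsto\mathbb E[g/\Phi\mid T]$ extends to a bounded linear functional on square-integrable functions of $\omega$. Its Riesz representer $W_1$ satisfies $\mathbb E[W_1g\mid T]=\mathbb E[g/\Phi\mid T]$ for all $g\in\mathcal G$. This proves the first identity. Exchanging the arms proves the second. ∎

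### D.5. Completion of the proof

Fix a type for which Lemma D.3 holds, and let $O=\Phi/(1-\Phi)$ be the odds. Then
$$O(\xi)=\mathbb E[W_0-1\mid\xi],\qquad1/O(\xi)=\mathbb E[W_1-1\mid\xi].$$

Let $z$ be a finitely supported rational vector, and put $v=(\Sigma-\Omega^\circ)z$. The variable
$$Z=\langle z,\upsilon\rangle-\mathbb E[\langle z,\upsilon\rangle\mid\xi]$$
is centered Gaussian and independent of $\xi$. Let $\sigma^2$ be its variance.

Suppose $F(\xi)=\mathbb E[W(\omega)\mid\xi]$ with $W$ square-integrable. Shifting $\upsilon$ leaves $W$ unchanged. For real $\lambda$ and bounded $g$, we have
$$\mathbb E[Wg(\xi-\lambda v)]=\mathbb E[F(\xi)g(\xi-\lambda v)].$$
Apply the Cameron–Martin formula in $\upsilon$ to both sides. This gives
$$\mathbb E\big[Wg(\xi)e^{-\lambda\langle z,\upsilon\rangle}\big]=\mathbb E\big[F(\xi+\lambda v)g(\xi)e^{-\lambda\langle z,\upsilon\rangle}\big].$$
It follows that, almost surely,
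$$F(\xi+\lambda v)=\mathbb E\big[We^{-\lambda Z-\lambda^2\sigma^2/2}\,\big|\,\xi\big].$$
The right side is an entire function of $\lambda\in\mathbb C$. Its modulus is at most $\mathbb E[W^2\mid\xi]^{1/2}e^{\sigma^2|\lambda|^2/2}$.

Apply this to $F=O$ and $F=1/O$. For almost every $\xi$, we obtain two entire functions of order at most two. Their product equals one at every rational $\lambda$, and hence everywhere. So neither has a zero.

By Hadamard's factorization theorem, $\log O(\xi+\lambda v)$ agrees at rational $\lambda$ with a polynomial of degree at most two. The log-odds are bounded, so this polynomial is constant. Thus $\Phi(\xi+v)=\Phi(\xi)$ almost surely.

A last use of the Cameron–Martin formula gives, for every such $z$,
$$\mathbb E\big[\Phi\,e^{\langle z,\upsilon\rangle-\langle z,v\rangle/2}\,\big|\,\omega\big]=\mathbb E[\Phi\mid\omega].$$
These exponentials have mean one, and they span a dense subspace of the square-integrable functions of $\upsilon$. Hence $\Phi=\mathbb E[\Phi\mid\omega]$ almost surely, for almost every type. This contradicts (D.3). ∎
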